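# Sharp and Certifiable Intrinsic Robustness Bounds for Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Gu and Evans (2020) bounded the intrinsic robustness of a conditional generative model whose generators are $L$-Lipschitz at radius $r$ around all but a $\delta$ fraction of latent points. Their bound loses an additive $\delta$, covers only perturbations $\epsilon\le rL$, and depends on a constant that their sampling procedure underestimates. We address all three limitations. Under the same Lipschitz condition, we show that the worst-case loss is $\Theta(\delta/\log(1/\delta))$ as $\delta\to0$, for every $\epsilon>0$. For $\epsilon\le\min\{r,1\}L$, with risk and $\delta$ at most $1/2$, we determine the loss up to universal constants in all parameters. We then prove a bound with the same Gaussian main term that requires control of the generator only along random one-dimensional latent interpolations. This bound can be certified from a number of interpolations that does not depend on the dimension.

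## 1 Introduction

Accurate image classifiers can often be fooled by small changes to their inputs (Szegedy et al., 2014). One explanation is concentration of measure: if the data distribution is concentrated, even a small error region has a large neighborhood (Gilmer et al., 2018; Mahloujifar et al., 2019a). To test this explanation on images, one needs bounds that apply to realistic models of the data.

Zhang et al. (2020) gave such a bound for conditional generative models. Suppose class $i$ has probability $p_i$, and its generator is $L_i$-Lipschitz at radius $r$ with probability $1-\delta$. Their main theorem states that if $\epsilon\le rL_i$ for all $i$, then every classifier $f$ satisfies

$$
\text{In-AdvRisk}_\mu^\epsilon(f)\ \ge\ \sum_{i=1}^K p_i\,\Phi\Big(\Phi^{-1}\big(\mathrm{Risk}_{\mu_i}(f)\big)+\frac{\epsilon}{L_i}\Big)-\delta. \tag{1}
$$

Linear generators attain the main term. This leaves three questions: what the exceptional latent points really cost, what happens when $\epsilon>rL_i$, and whether the constants $L_i$ can be replaced by constants that one can certify. Our contributions are as follows.

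- Under the same Lipschitz condition, we remove the restriction on $\epsilon$ and reduce the loss to $O(\delta/\log(1/\delta))$ (Theorem 4.3). Both intrinsic robustness bounds of Zhang et al. improve accordingly (Theorem 4.4).
- We construct ReLU generators that match this loss. In the range $\epsilon/L\le\min\{r,1\}$, the upper and lower bounds agree up to universal constants (Theorem 4.5).
- We replace the supremum over a $d$-dimensional latent ball by a supremum along one random curve (Theorem 5.1). This can improve the Lipschitz constant by an arbitrarily large factor, and it gives a robustness limit with a finite-sample guarantee (Corollary 5.2).

**Notation.** We write $\nu_d$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $x_\pm=\max\{\pm x,0\}$. The density and distribution function of $\nu_1$ are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The function $I=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints. The hazard rate $H=\varphi/\bar\Phi$ is increasing. For $x\ge0$ we have $x\le H(x)\le x+1$ and $\bar\Phi(x)\le e^{-x^2/2}$. Concavity of $\log\bar\Phi$ gives

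$$
\bar\Phi(x+u)\le\bar\Phi(x)\,e^{-H(x)u}\qquad(x,u\in\mathbb R). \tag{2}
$$

## 2 Related Work

Isoperimetric limits on robustness were first proved for spheres, cubes and other concentrated spaces (Gilmer et al., 2018; Mahloujifar et al., 2019a; Shafahi et al., 2019). Fawzi et al. (2018) transferred Gaussian isoperimetry through a generator with a known modulus of continuity, and also considered a probabilistic form of that assumption.

The closest work is Zhang et al. (2020). Their proof expands the latent error region and discards every point where the Lipschitz condition fails. Later results treat non-spherical Gaussians under $\ell_p$ distances (Prescott et al., 2021), label uncertainty (Zhang and Evans, 2022), and globally Lipschitz push-forward models (Salmona et al., 2022). We know of no earlier improvement to the error term or the range of (1) under its hypothesis.

Functions that are Lipschitz only on a large set have also been studied in probability (Bobkov et al., 2017; Fresen, 2018). That work concerns deviation inequalities, and typically pays for the exceptional set in full. Milman (2009) transfers Cheeger's inequality, up to constants, through maps that are Lipschitz on average, under convexity assumptions on the target. Our bounds keep the exact Gaussian profile and assume no convexity.

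Section 4 uses localization (Lovász and Simonovits, 1993; Klartag, 2017) and the contraction theorem of Caffarelli (2000). Section 5 uses the rotation argument of Maurey and Pisier (Pisier, 1986) and the multivariate noise stability theorem of Neeman (2014). The idea of deriving isoperimetry from noise or rotation sensitivity appears in Ledoux (1994) and Kindler and O'Donnell (2012). There the noise tends to zero, whereas we use a full quarter circle and allow exceptional curves.

## 3 Preliminaries

Let $(\mathcal X,\Delta)$ be a separable metric space with ground truth $f^*:\mathcal X\to[K]$. All maps are Borel and all measures are completed. A *conditional generative model* consists of maps $g_i:\mathbb R^d\to\mathcal X$ and class probabilities $p_i>0$. It generates $\mu=\sum_ip_i\mu_i$, where $\mu_i=(g_i)_*\nu_d$. We use the definitions of Mahloujifar et al. (2019b) and Zhang et al. (2020).

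**Definition 3.1.** For a classifier $f$ with error region $\mathcal E=\{f\ne f^*\}$, the *risk*, *adversarial risk* and *in-distribution adversarial risk* are

$$
\mathrm{Risk}_\mu(f)=\mu(\mathcal E),\qquad
\mathrm{AdvRisk}^\epsilon_\mu(f)=\mu\{x:\exists x'\in\mathcal E,\ \Delta(x,x')\le\epsilon\},
$$

$$
\text{In-AdvRisk}^\epsilon_\mu(f)=\sum_ip_i\,\nu_d\{z:\exists z',\ g_i(z')\in\mathcal E,\ \Delta(g_i(z),g_i(z'))\le\epsilon\}.
$$

Thus $\mathrm{Risk}\le\text{In-AdvRisk}\le\mathrm{AdvRisk}$.

**Definition 3.2.** The *intrinsic robustness* of a family $\mathcal F$ is $\mathrm{Rob}^\epsilon_\mu(\mathcal F)=1-\inf_{f\in\mathcal F}\mathrm{AdvRisk}^\epsilon_\mu(f)$. We consider

$$
\mathcal F_\alpha=\{f:\mathrm{Risk}_\mu(f)\ge\alpha\},\qquad
\tilde{\mathcal F}_\alpha=\{f:\mathrm{Risk}_{\mu_i}(f)\ge\alpha\text{ for all }i\}.
$$

We also use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). For measurable $A\subseteq\mathbb R^d$ and $u>0$,

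$$
\nu_d\{z:\operatorname{dist}(z,A)<u\}\ \ge\ \Phi\big(\Phi^{-1}(\nu_d(A))+u\big). \tag{3}
$$

## 4 Main Theoretical Results

The hypothesis in this section is that of Zhang et al. (2020). It allows discontinuous generators.

**Condition 4.1.** A generator $g$ is *$(L,r,\delta)$-locally Lipschitz* if $\nu_d(G)\ge1-\delta$, where

$$
G=\{z:\ \Delta(g(z),g(z'))\le L\|z-z'\|\text{ whenever }\|z-z'\|\le r\}.
$$

We call the points of $G$ *good*.

A good point controls the image distance between any two latent points near it, even if neither of them is good. Moreover, a detour from the interior of a segment to a good point at distance $D$ adds length only of order $D^2$. The relevant quantity is therefore the mean squared distance to $G$, which is $O(\delta/\log(1/\delta))$.

The next lemma supplies a segment to which this observation applies. A *ray from $A$* is a path $\sigma(s)=x+T(s)e$, $s\ge0$, where $x\in A$, $e$ is a unit vector, and $T$ is nondecreasing and 1-Lipschitz with $T(0)=0$.

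**Lemma 4.2 (Ray inequality).** Let $A\subseteq\mathbb R^d$ be closed with $\nu_d(A)=\Phi(a)\in(0,1)$, and let $W\ge0$ be Borel and integrable. Then some ray $\sigma$ from $A$ satisfies

$$
\int_0^\infty W(\sigma(s))\,\varphi(a+s)\,ds\ \le\ \int_{A^c}W\,d\nu_d .
$$

The proof is in Appendix A.1. Taking $W$ to be the indicator of a neighborhood of $A$ recovers (3).

Fix $r>0$ and $\delta\in(0,1/2]$. For $\alpha=\Phi(a)\in(0,1)$ and $\eta>0$, define

$$
\mathrm{err}(\alpha,\eta)=
\begin{cases}
252\,\max\{\eta^{-2},a_-^2\}\,\dfrac{\delta}{\log(1/\delta)}, & \eta\le r,\\[3mm]
\dfrac{122}{\alpha r^2}\,\dfrac{\delta}{\log(1/\delta)}+\Big(1+\dfrac{16}{\alpha r}\Big)\,\delta\, e^{-r\sqrt{\log(1/\delta)}/12}, & \eta>r,
\end{cases}
$$

and

$$
q(\alpha,\eta)=\frac{\Phi(a+\eta)-\Phi(a)}{\Phi(a+\eta)-\Phi(a-\eta)}<1 .
$$

**Theorem 4.3.** Suppose each $g_i$ is $(L_i,r,\delta)$-locally Lipschitz. Let $\epsilon>0$ be arbitrary and put $\eta_i=\epsilon/L_i$. For every classifier $f$ and all $\alpha_1,\dots,\alpha_K\in(0,1)$,

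$$
\text{In-AdvRisk}^\epsilon_\mu(f)\ \ge\ \sum_{i=1}^Kp_i\left[\min\Big\{1,\frac{\mathrm{Risk}_{\mu_i}(f)}{\alpha_i}\Big\}\,\Phi\big(\Phi^{-1}(\alpha_i)+\eta_i\big)-\mathrm{err}(\alpha_i,\eta_i)\right].
$$

If $\eta_i\le r$ and $\mathrm{Risk}_{\mu_i}(f)\ge\alpha_i$, the $i$-th error term may be replaced by $q(\alpha_i,\eta_i)\,\delta$. This alternative is also valid for $\delta>1/2$.

The proof is in Appendix A.2. The choice $\alpha_i=\mathrm{Risk}_{\mu_i}(f)$ gives the main term of (1), with a strictly smaller loss whenever (1) applies. Beyond that range, the loss does not grow with $\epsilon$.

Other choices of $\alpha_i$ handle classifiers whose errors are spread unevenly over the classes. They give the following bounds, proved in Appendix A.3.

**Theorem 4.4.** In the setting of Theorem 4.3, for $\alpha\in(0,1)$,

$$
\mathrm{Rob}^\epsilon_\mu(\tilde{\mathcal F}_\alpha)\le1-\sum_ip_i\,\Phi\big(\Phi^{-1}(\alpha)+\eta_i\big)+\sum_ip_i\,\mathrm{err}(\alpha,\eta_i).
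$$

If $\alpha<\min_ip_i$, then also

$$
\mathrm{Rob}^\epsilon_\mu(\mathcal F_\alpha)\le1-\min_i\Big\{p_i\,\Phi\big(\Phi^{-1}(\alpha/p_i)+\eta_i\big)\Big\}+\sum_ip_i\,\mathrm{err}(\alpha/p_i,\eta_i).
$$

We next identify the best possible error term. With $a=\Phi^{-1}(\alpha)$, let

$$
\mathrm{Gap}(\alpha,\eta,r,\delta)=\sup\ \big\{\mathrm{Rob}^\epsilon_\mu(\tilde{\mathcal F}_\alpha)-\bar\Phi(a+\eta)\big\}.
$$

The supremum is over all models, in all dimensions, whose generators are $(\epsilon/\eta,r,\delta)$-locally Lipschitz. Inequality (1) gives $\mathrm{Gap}\le\delta$ when $\eta\le r$.

**Theorem 4.5.**

(i) If $\alpha,\delta\in(0,1/2]$ and $0<\eta\le\min\{r,1\}$, then up to universal constant factors,

$$
\mathrm{Gap}(\alpha,\eta,r,\delta)\ \asymp\ \min\left\{\Phi(a+\eta)-\alpha,\ \ \delta,\ \ \max\{\eta^{-2},a^2\}\,\frac{\delta}{\log(1/\delta)}\right\}.
$$

(ii) For all fixed $\alpha\in(0,1)$ and $\eta,r>0$, we have $\mathrm{Gap}=\Theta(\delta/\log(1/\delta))$ as $\delta\to0$. Moreover,

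$$
\liminf_{\delta\to0}\ \frac{\log(1/\delta)}{\delta}\,\mathrm{Gap}(\alpha,\eta,r,\delta)\ \ge\ \frac{\varphi(a+\eta)}{56\min\{r,\eta\}^2}.
$$

The lower bounds hold for ReLU generators under $\ell_2$ perturbations, for every $d\ge2$, every $K\ge2$ and all class probabilities.

The construction is in Appendix A.4.

**Remark 4.6.** The coefficient $q$ is the best possible in a bound that is linear in $\delta$. For $\eta'>\eta$, the generator $g(z)=L\eta'\,\mathbf 1\{z_1>a\}$ satisfies Condition 4.1 with $\delta=\Phi(a+\eta')-\Phi(a-\eta')$. A classifier that errs only at $0$ has risk and adversarial risk both equal to $\alpha$. Its loss divided by $\delta$ tends to $q(\alpha,\eta)$ as $\eta'\downarrow\eta$.

**Remark 4.7.** We have not optimized the numerical constants. In the experiments of Zhang et al., $\delta=10^{-3}$ and $\eta<0.4$, and there $q\delta$ is the smaller of our two error terms. At those settings the larger concern is whether the estimate of $L$ is valid, which is the subject of the next section.

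## 5 Certifying the Bound from Samples

Checking Condition 4.1 at even one point requires a maximization over a $d$-dimensional ball. Zhang et al. sample the ball at random and note that this underestimates $L$. We show that the ball is unnecessary.

### 5.1 A Bound from Latent Interpolations

Assume that $g$ is Lipschitz on bounded sets, with no bound on the constants. Standard neural generators have this property. Define the *slope*

$$
J(z)=\limsup_{z'\to z}\frac{\Delta(g(z'),g(z))}{\|z'-z\|}.
$$

When $\Delta$ comes from a norm on $\mathbb R^n$, the slope is almost everywhere the operator norm of the Jacobian. For independent $Z,Z'\sim\nu_d$, put

$$
Z_s=Z\cos s+Z'\sin s\quad(0\le s\le\pi/2),\qquad Y=\operatorname*{ess\,sup}_{s}J(Z_s).
$$

Thus $Y$ is the largest slope along the interpolation between two random latent vectors. For $0<L<\infty$ and $L\le M\le\infty$, let

$$
\beta_g(L,M)=2\Pr[Y>M]+\mathbb E\Big(\frac{\min\{J(Z),M\}}{L}-1\Big)_+ .
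$$

**Theorem 5.1.** Suppose each $g_i$ is Lipschitz on bounded sets. Choose any $L_i\le M_i$ and put $\beta_i=\beta_{g_i}(L_i,M_i)$. For every $\epsilon>0$ and every classifier $f$,

$$
\text{In-AdvRisk}^\epsilon_\mu(f)\ \ge\ \sum_{i=1}^Kp_i\left[\Phi\Big(\Phi^{-1}\big((\mathrm{Risk}_{\mu_i}(f)-\beta_i)_+\big)+\frac{\epsilon}{L_i}\Big)-\beta_i\right].
$$

The proof is in Appendix A.5. With $M=L$, the theorem asks only that the slope stay below $L$ along most interpolations. With $M>L$, slopes between $L$ and $M$ are charged only through their average excess. Linear generators attain the bound with $\beta_i=0$.

### 5.2 Lipschitz Constant Estimation

> **Algorithm 1.** For each class $i$, draw $N$ independent pairs $(Z,Z')$ and compute $Y$ for $g_i$ along each interpolation. Output a positive number $\hat L_i$ that is at least the largest of these $N$ values.

**Corollary 5.2.** Let $\delta,\zeta\in(0,1)$ and $N\ge\delta^{-1}\log(K/\zeta)$. With probability at least $1-\zeta$, simultaneously for all $\epsilon>0$ and $\alpha\in(2\delta,1)$,

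$$
\mathrm{Rob}^\epsilon_\mu(\tilde{\mathcal F}_\alpha)\ \le\ 1+2\delta-\sum_ip_i\,\Phi\Big(\Phi^{-1}(\alpha-2\delta)+\frac{\epsilon}{\hat L_i}\Big).
$$

For a ReLU generator and $\ell_2$ perturbations, $Y$ can be computed by tracing the curve, as Sotoudeh and Thakur (2019) do for segments. While the activation pattern is fixed, each pre-activation has the form $c_0+c_1\cos s+c_2\sin s$, so the next change of pattern is found in closed form. One spectral norm is needed per region crossed. The number of regions depends on the network, and we make no claim about it.

### 5.3 Comparison with the Local Lipschitz Condition

Theorem 5.1 can improve the main term of (1). For $d\ge2$ and $\ell,\tau>0$, consider the generator into the Euclidean plane

$$
g(z)=\Big(z_1,\ \epsilon\,\big(1-\operatorname{dist}((z_1,z_2),\ell\mathbb Z^2)/\tau\big)_+\Big).
$$

An interpolation almost surely stays at positive distance from $\ell\mathbb Z^2\times\mathbb R^{d-2}$. Hence $\beta_g(1,1)\to0$ as $\tau\to0$, and at risk $\Phi(a)$ our bound tends to $\Phi(a+\epsilon)$.

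Now let $\tau$ be small and apply (1) with any $\delta\le1/2$. If $r\ge\ell$, some good point outside the spikes has a spike tip within distance $\ell$, which forces $L\ge\epsilon/\ell$. If $r<\ell$, the requirement $\epsilon\le rL$ forces the same inequality. So (1) gives at most $\Phi(a+\ell)$, where $\ell$ is arbitrarily small. On the other hand, Condition 4.1 permits discontinuities, so Theorem 5.1 does not contain Theorem 4.3.

Curves cannot be replaced by single points in Algorithm 1. The generator $2\epsilon\min\{1,(z_1-a)_+/\tau\}$ has slope zero outside a set of measure at most $\tau$. Yet a classifier that errs only at $0$ has risk $\Phi(a)$ and adversarial risk at most $\Phi(a)+\tau$.

## 6 Conclusions

Under the local Lipschitz condition, the Gaussian limit on intrinsic robustness holds for every perturbation size, and a failure probability $\delta$ costs $\Theta(\delta/\log(1/\delta))$ in the worst case. A limit with the same main term can be certified from random latent interpolations. We have not determined the exact asymptotic constant in Theorem 4.5, or the sharp joint dependence on all parameters outside the range of part (i). Evaluating Algorithm 1 on trained image generators is left to future work.

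## A Proofs of Main Theorems

### A.1 Proof of Lemma 4.2

A *needle* is a probability measure on an open interval of a line, with density $e^{-V}$ in arclength, where $V$ is smooth and $V''\ge1$. We use two published results.

- **Localization** (Klartag, 2017, Theorem 1.2, applied to Gaussian space). If $F$ is bounded and $\int F\,d\nu_d=0$, then $\nu_d$ is a mixture of needles and point masses, almost every one of which gives $F$ integral zero. For $d=1$ this is trivial.
- **Contraction** (Caffarelli, 2000, in dimension one). The increasing map that transports $\nu_1$ to a needle is 1-Lipschitz.

Put $\alpha=\Phi(a)$ and $\bar W=(1-\alpha)^{-1}\int_{A^c}W\,d\nu_d$. Apply localization to $F=\mathbf 1_A-\alpha$. Since $F$ never vanishes, point masses do not occur. By averaging, some needle $\pi$ satisfies

$$
\pi(A)=\alpha,\qquad\int_{A^c}W\,d\pi\le(1-\alpha)\bar W .
$$

Identify its line with $\mathbb R$. The part of the needle outside $A$ is a countable union of disjoint open intervals. On one of these components, say $(x,y)$, the $\pi$-average of $W$ is at most $\bar W$.

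Let $m_1=\pi((-\infty,x])$ and $m_2=\pi([y,\infty))$, so that $m_1+m_2\ge\alpha$. Split $(x,y)$ at a point $p$ into two pieces with masses in the ratio $m_1:m_2$. Some piece of positive mass has $W$-average at most $\bar W$. After a reflection, we may assume that it is $(x,p)$. Then $m_1>0$, so $x$ is interior to the needle and hence belongs to $A$. By the choice of $p$,

$$
\frac{\pi((-\infty,x])}{\pi((-\infty,p))}=m_1+m_2\ge\alpha .
$$

By continuity, there is $p'\in[-\infty,x)$ such that $\pi$ conditioned on $(p',p)$ gives mass exactly $\alpha$ to $(p',x]$.

This conditioned measure is again a needle. Let $T_0$ be the increasing 1-Lipschitz map that transports $\nu_1$ to it. Then $T_0(a)=x$, and $T_0$ sends $\nu_1$ conditioned on $(a,\infty)$ to $\pi$ conditioned on $(x,p)$. Thus $\sigma(s)=T_0(a+s)$ is a ray from $A$, and

$$
\int_0^\infty W(\sigma(s))\varphi(a+s)\,ds\le(1-\alpha)\bar W.\qquad\square
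$$

### A.2 Proof of Theorem 4.3

We begin with the cost of a detour.

**Lemma A.1.** Let $o$ lie on the segment $[x,y]$, with $\|o-x\|\le P$ and $\|o-y\|\le Q$, where $P,Q>0$. For every $z$,

$$
\|z-x\|+\|z-y\|\le P+Q+\frac{\|z-o\|^2}{\min\{P,Q\}}.
$$

*Proof.* Write $u=z-o$, $x=o-se$ and $y=o+te$, with $e$ a unit vector. The left side is $\|u+se\|+\|u-te\|$. It is convex in $(s,t)$, so it suffices to check the corners of $[0,P]\times[0,Q]$. At $(P,Q)$, add the inequalities

$$
\|u+Pe\|\le P+u\cdot e+\frac{\|u\|^2}{2P},\qquad\|u-Qe\|\le Q-u\cdot e+\frac{\|u\|^2}{2Q}.
$$

At the other corners the left side is at most $\max\{P,Q\}+2\|u\|$, and $2\|u\|\le\min\{P,Q\}+\|u\|^2/\min\{P,Q\}$. $\square$

It suffices to treat one class, so we drop the index $i$ and write $a=\Phi^{-1}(\alpha)$. We may assume that the risk is positive. Fix $0<v<\min\{\mathrm{Risk}(f),\alpha\}$. By inner regularity, followed by intersection with a half-space, there is a compact set $A\subseteq g^{-1}(\mathcal E)$ with $\nu_d(A)=v$. Define

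$$
h(z)=\frac1L\inf_{x\in A}\Delta(g(z),g(x)),\qquad D(z)=\operatorname{dist}(z,G).
$$

The function $h$ is Borel and vanishes on $A$. The in-distribution adversarial risk is at least $\nu_d\{h<\eta\}$. By the triangle inequality,

$$
|h(x)-h(y)|\le\|z-x\|+\|z-y\|\quad\text{if }z\in\overline G\text{ and }\|z-x\|,\|z-y\|<r. \tag{4}
$$

This is immediate for $z\in G$, and it extends to the closure because the distance constraints are strict.

**Step 1: the distance to the good set.** Let $x_\delta=\Phi^{-1}(1-\delta)\ge0$ and $\lambda=H(x_\delta)$. Since $x_\delta\le\lambda$ and $\lambda^2\ge H(0)^2=2/\pi$,

$$
\log(1/\delta)=\log2+\int_0^{x_\delta}H\le\log 2+\lambda^2\le2.1\,\lambda^2 .
$$

By (3) and (2), $\nu_d\{D\ge u\}\le\delta e^{-\lambda u}$ for $u>0$. Therefore

$$
\int D^2\,d\nu_d\le\frac{2\delta}{\lambda^2}\le\frac{4.2\,\delta}{\log(1/\delta)},\qquad
\nu_d\{D\ge r/8\}\le\delta\,e^{-r\sqrt{\log(1/\delta)}/12}.
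$$

Put $\rho=\min\{\eta,1/a_-\}$, with $1/0=\infty$, and define

$$
\psi(u)=\begin{cases}60\,u^2/\rho^2,&\eta\le r,\\[1mm]
\dfrac{29\,u^2}{\alpha r^2}+\Big(1+\dfrac{16}{\alpha r}\Big)\mathbf 1\{u\ge r/8\},&\eta>r.\end{cases}
$$

The preceding estimates give $\int\psi(D)\,d\nu_d\le\mathrm{err}(\alpha,\eta)$.

**Step 2: an inequality along every ray.** Let $\sigma$ be any ray from $A$. Write

$$
D_s=D(\sigma(s)),\qquad\omega(s)=\varphi(a+s),\qquad C=\{s\in[0,\eta):h(\sigma(s))\ge\eta\}.
$$

We claim that

$$
\int_C\omega\ \le\ \int_0^\infty\psi(D_s)\,\omega(s)\,ds. \tag{5}
$$

*Case $\eta\le r$.* Let $y\in C$. Every $z\in\overline G$ satisfies $\|z-\sigma(0)\|+\|z-\sigma(y)\|\ge\eta$, since otherwise (4) would give $h(\sigma(y))<\eta$. Take $z$ nearest to $\sigma(y)$, and then take $z$ nearest to $\sigma(s)$ and apply Lemma A.1. These two choices give

$$
D_y\ge\frac{\eta-y}{2},\qquad D_s^2\ge(\eta-y)\min\{s,y-s\}\quad(0<s<y). \tag{6}
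$$

On $C_1=C\cap[0,\eta-\rho/2]$, the first bound gives $D_y\ge\rho/4$. Hence

$$
\int_{C_1}\omega\le\frac{16}{\rho^2}\int_0^\infty D_s^2\,\omega(s)\,ds .
$$

Now let $y\in C_2=C\setminus C_1$, so that $y>\rho/2$. For $s\in[y-\rho/2,y]$ and $s'\in[y,\eta]$ we have $0\le s'-s\le\rho$. Thus $\omega(s')\le e^{a_-\rho}\omega(s)\le e\,\omega(s)$. Also, the integral of $\min\{s,y-s\}$ over $[y-\rho/2,y]$ is at least $\rho^2/16$. The second bound in (6) therefore yields

$$
\int_0^\infty D_s^2\,\omega(s)\,ds\ \ge\ \frac{\rho^2}{16e}(\eta-y)\max_{[y,\eta]}\omega\ \ge\ \frac{\rho^2}{16e}\int_y^\eta\omega .
$$

Letting $y$ approach $\inf C_2$ bounds $\int_{C_2}\omega$. Since $16(1+e)<60$, inequality (5) follows.

*Case $\eta>r$.* Let $s^*=\inf\{s\ge0:D_s\ge r/4\}$, possibly infinite. Consider $y\in C$ with $y<s^*$. If $y<3r/8$, then (4), with $z$ nearest to $\sigma(y)$, gives $h(\sigma(y))\le y+2D_y<r<\eta$. This is impossible, so $y\ge3r/8$.

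We can therefore divide $[0,y]$ into intervals of a common length $\ell\in[3r/8,3r/4]$. Let $[u,u+\ell]$ be one of them, and let $s$ be an interior point. A point of $\overline G$ nearest to $\sigma(s)$ is at distance less than $r$ from both $\sigma(u)$ and $\sigma(u+\ell)$. By (4) and Lemma A.1,

$$
\big(h(\sigma(u+\ell))-h(\sigma(u))-\ell\big)\min\{s-u,u+\ell-s\}\le D_s^2 .
$$

Integrate in $s$, use $\ell^2/4\ge r^2/29$, and sum over the intervals. This gives

$$
\eta-y\le h(\sigma(y))-y\le\frac{29}{r^2}\int_0^yD_s^2\,ds .
$$

For $0\le s\le s'$ we have $\omega(s')/\omega(s)\le e^{a_-^2/2}\le1/\alpha$. Consequently $\int_y^\eta\omega\le\frac{29}{\alpha r^2}\int_0^yD_s^2\,\omega(s)\,ds$. Letting $y$ approach $\inf(C\cap[0,s^*))$, we obtain

$$
\int_{C\cap[0,s^*)}\omega\le\frac{29}{\alpha r^2}\int_0^\infty D_s^2\,\omega(s)\,ds .
$$

If $s^*<\infty$, then $D_s\ge r/8$ on $[s^*,s^*+r/8]$, because $s\mapsto D_s$ is 1-Lipschitz. Concavity of $I$ gives $I(\alpha)\ge\sqrt{2/\pi}\min\{\alpha,1-\alpha\}$, so

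$$
H(a+s^*)\ge H(a)=\frac{I(\alpha)}{1-\alpha}\ge\frac\alpha2 .
$$

By (2), the interval $[s^*,s^*+r/8]$ carries at least a fraction $1-e^{-\alpha r/16}$ of $\int_{s^*}^\infty\omega$. Since $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$,

$$
\int_{s^*}^\infty\omega\le\Big(1+\frac{16}{\alpha r}\Big)\int_0^\infty\mathbf 1\{D_s\ge r/8\}\,\omega(s)\,ds .
$$

Adding the two estimates proves (5).

**Step 3: choosing the ray.** Apply Lemma 4.2 to $A$ and $W=\mathbf 1\{h<\eta\}+\psi(D)$. For $s\ge0$, the ratio

$$
\frac{\varphi(x+s)}{\Phi(x)}=H(-x)\,e^{-xs-s^2/2}
$$

decreases in $x$. Hence $\varphi(\Phi^{-1}(v)+s)\ge(v/\alpha)\,\omega(s)$. For the ray given by the lemma, Step 1 and (5) imply

$$
\begin{aligned}
\nu_d\{h<\eta\}+\mathrm{err}(\alpha,\eta)
&\ge v+\int_{A^c}W\,d\nu_d
\ \ge\ v+\frac v\alpha\int_0^\infty W(\sigma(s))\,\omega(s)\,ds\\
&\ge v+\frac v\alpha\int_0^\eta\omega\ =\ \frac v\alpha\,\Phi(a+\eta).
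\end{aligned}
$$

Letting $v\uparrow\min\{\mathrm{Risk}(f),\alpha\}$ proves the first assertion.

**Step 4: the linear bound.** Suppose $\eta\le r$ and $\mathrm{Risk}(f)\ge\alpha$. Put $a'=\Phi^{-1}(v)$ and $B=\{h\ge\eta\}$, and write $\nu_d(B)=\bar\Phi(b)$. Then $b\ge a'$. We show that $\Phi(a'+\eta)-\Phi(b)\le q(v,\eta)\delta$, and may assume $b<a'+\eta$.

A point of $B$ at distance less than $\eta$ from $A$ is not good. Neither is a point of $A$ at distance less than $\eta$ from $B$. These two sets are disjoint, so applying (3) to $A$ and to $B$ gives

$$
\delta\ge\big[\Phi(a'+\eta)-\Phi(b)\big]+\big[\Phi(a')-\Phi(b-\eta)\big]
=\int_b^{a'+\eta}\big(1+e^{s\eta-\eta^2/2}\big)\varphi(s)\,ds .
$$

The factor in parentheses increases with $s$. Its $\varphi$-weighted average on $[b,a'+\eta]$ is therefore at least its average on $[a',a'+\eta]$, which equals $1/q(v,\eta)$. This proves the claim. Now let $v\uparrow\alpha$. $\square$

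### A.3 Proof of Theorem 4.4

For $\tilde{\mathcal F}_\alpha$, take $\alpha_i=\alpha$ in Theorem 4.3. For $\mathcal F_\alpha$, take $\alpha_i=\alpha/p_i$. Since $\sum_ip_i\mathrm{Risk}_{\mu_i}(f)\ge\alpha$, the coefficients $\min\{1,p_i\mathrm{Risk}_{\mu_i}(f)/\alpha\}$ sum to at least one. The sum of the main terms is therefore at least $\min_ip_i\Phi(\Phi^{-1}(\alpha/p_i)+\eta_i)$. $\square$

### A.4 Proof of Theorem 4.5

The upper bounds follow from Theorem 4.3 and from $\mathrm{AdvRisk}\ge\mathrm{Risk}$. We prove the lower bounds.

**The generator.** Put $c=a+\eta$, $R=\min\{r,\eta\}$ and $L=\epsilon/\eta$. For parameters $b\ge0$ and $\rho\in(0,R]$, let

$$
w=\bar\Phi(b),\qquad t=\min\Big\{\frac\rho2,\frac1{4\rho(1+b)^2}\Big\},\qquad Q=\{z:z_1\ge c-t,\ z_2\ge b\}.
$$

Write $d_Q$ for the distance to $Q$. Define

$$
h_0(z)=\min\{(z_1-a)_+,\ \eta+t\},\qquad h_1=\max\{h_0,\ \eta+t-d_Q\},
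$$

$$
h(z)=\max\Big\{h_0(z),\ (\eta+t)\Big(1-\frac{(c-t-z_1)_++(b-z_2)_+}{t}\Big)\Big\}.
$$

The function $h$ is computed by a ReLU network of constant size. The functions $h_0$ and $h_1$ are 1-Lipschitz, and $h_0\le h\le h_1$. Also $h=h_0$ wherever $d_Q\ge t$. Since $t\le\eta/2$, it follows that $\{h=0\}=\{z_1\le a\}$.

Set $g_i(z)=(Lh(z),2i\epsilon)\in\mathbb R^2$, and let $f^*$ equal $i$ on the image of $g_i$. Let $f$ differ from $f^*$ exactly at the points $(0,2i\epsilon)$. Every conditional risk is $\alpha$, and the adversarial risk is $\nu_d\{h\le\eta\}$. Since $\{h\le\eta\}\subseteq\{z_1\le c\}\setminus Q$, we obtain

$$
\mathrm{Gap}\ \ge\ w\int_{c-t}^c\varphi, \tag{7}
$$

provided that the good set satisfies $\nu_d(G^c)\le\delta$.

**The exceptional set.** If $h_0(z)=h_1(z)$, then $z$ is good, because $h$ lies between two 1-Lipschitz functions that agree at $z$. If $d_Q(z)\ge r+t$, then $z$ is also good, because $h=h_0$ on its $r$-ball.

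Let $z\notin G$ and put $x=c+t-z_1$. Since $\eta+t-h_0(z)=\min\{x_+,\eta+t\}$, we must have $d_Q(z)<x$ and $d_Q(z)<R+t$. Moreover,

$$
d_Q(z)^2=(x-2t)_+^2+(b-z_2)_+^2 .
$$

Hence $0<x<3R$ and $z_2>b-2\sqrt{tx}$. By (2), the bound $H(b)\le1+b$ and the choice of $t$,

$$
\nu_d(G^c)\le\int_0^{3R}\varphi(c+t-x)\,\bar\Phi(b-2\sqrt{tx})\,dx
\le w\int_0^{3R}\varphi(c+t-x)\,e^{\sqrt{x/\rho}}\,dx. \tag{8}
$$

**Part (i).** Here $R=\eta\le1$ and $a\le0$. Choose $\rho=\min\{\eta,1/|a|\}$. For $0\le x\le3\eta$ we have $|a|x\ge x/\rho-3$. Thus, for $0\le t'\le t$,

$$
\varphi(c+t'-x)\le\varphi(c)\,e^{c(x-t')}\le\varphi(c)\,e^{3+1/2-|a|x}\le\varphi(c)\,e^{7-x/\rho}.
$$

Let $C_0=e^7\int_0^\infty e^{\sqrt u-u}\,du$. Taking $t'=t$ in (8), and then taking $t'=0$, gives

$$
\nu_d(G^c)\le C_0\,w\rho\,\varphi(c),\qquad\Phi(c)-\alpha\le C_0\,\rho\,\varphi(c).
$$

On $[c-t,c]$ we have $\varphi\ge\varphi(c)e^{-|a|t-t^2/2}\ge\varphi(c)/2$. Choose $b$ so that

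$$
w=\min\Big\{\frac12,\ \frac{\delta}{C_0\rho\varphi(c)}\Big\}.
$$

Then Condition 4.1 holds, and (7) gives $\mathrm{Gap}\ge wt\varphi(c)/2$.

If $w=1/2$, then $b=0$ and $t\ge\rho/4$, so $\mathrm{Gap}\ge(\Phi(c)-\alpha)/(16C_0)$. Otherwise,

$$
\mathrm{Gap}\ \ge\ \frac{\delta}{2C_0}\min\Big\{\frac12,\ \frac{1}{4\rho^2(1+b)^2}\Big\}.
$$

In this case $w\ge\delta/C_0$, so $b^2\le2\log(C_0/\delta)$. Hence $(1+b)^2$ is at most a universal multiple of $\log(1/\delta)$. Since $\rho^{-2}=\max\{\eta^{-2},a^2\}$, both cases give the claimed bound.

**Part (ii).** Choose $\rho=R$. By (8), $\nu_d(G^c)\le3Re^{\sqrt3}\varphi(0)\,w\le7Rw$. For small $\delta$, take $w=\delta/(7R)$. Then $b^2\sim2\log(1/\delta)$ and $t\sim1/(8R\log(1/\delta))$. Substituting into (7) gives the stated lower limit. $\square$

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

We use the following result of Neeman (2014, Theorem 1.4 in the arXiv version). Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E[X_jX_l^\top]=m_{jl}\,\mathrm{Id}$ and all $m_{jl}\ge0$. Then $\Pr[X_j\in B_j\text{ for all }j]$ does not decrease when each measurable set $B_j$ is replaced by $\{z:z_1\le\Phi^{-1}(\nu_d(B_j))\}$. The case of a singular matrix $(m_{jl})$ follows from the nonsingular case by mixing in independent Gaussian noise and passing to the limit.

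Fix a countable dense set $S\subset[0,\pi/2]$ that contains both endpoints.

**Lemma A.2.** If $\nu_d(E)=v\le1/2$, then

$$
\Pr[Z_s\in E\text{ for some }s\in S]\ \ge\ v+\sqrt{\pi/8}\,I(v).
$$

*Proof.* The correlations $\cos(s-s')$ are nonnegative. Apply Neeman's theorem to $E^c$ on finite sets increasing to $S$. This shows that the probability is at least its value for the half-space $\{z_1>b\}$, where $b=\Phi^{-1}(1-v)\ge0$.

Let $\xi,\xi'$ be the first coordinates of $Z,Z'$. If both are positive, the maximum of $\xi\cos s+\xi'\sin s$ is $\sqrt{\xi^2+\xi'^2}$. If exactly one is positive, the maximum is that coordinate. If neither is positive, the maximum is at most zero. The half-space probability is therefore

$$
\tfrac14e^{-b^2/2}+\tfrac v2+\tfrac v2=v+\sqrt{\pi/8}\,I(v).\qquad\square
$$

*Proof of Theorem 5.1.* Fix one class. Write $\alpha=\mathrm{Risk}(f)$, $\eta=\epsilon/L$, and

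$$
\delta=\Pr[Y>M],\qquad U=\Big(\frac{\min\{J,M\}}L-1\Big)_+,\qquad\theta_*=\int U\,d\nu_d,
$$

so that $\beta=2\delta+\theta_*$. We may assume $\alpha>\beta$.

Let $h(z)=L^{-1}\inf\{\Delta(g(z),g(x)):g(x)\in\mathcal E\}$. This function is Lipschitz on bounded sets, and $\|\nabla h\|\le J/L$ almost everywhere. For $u\ge0$, put

$$
v(u)=\nu_d\{h\le u\},\qquad\theta(u)=\int_{\{h>u\}}U\,d\nu_d\in[0,\theta_*].
$$

Then $v(0)\ge\alpha$, and the in-distribution adversarial risk is at least $\sup_{u<\eta}v(u)$.

**Step 1: each level is crossed often.** Let $F(s)=h(Z_s)$. Let $\mathcal C_w$ be the event that $F(s)>w\ge F(s')$ for some $s<s'$ in $S$.

If $v(w)\le1/2$, this event occurs whenever the curve visits $\{h\le w\}$ at a time in $S$ but does not start there. If $v(w)>1/2$, it occurs whenever the curve visits $\{h>w\}$ at a time in $S$ but does not end there. In both cases, Lemma A.2 gives

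$$
\Pr[\mathcal C_w]\ge\sqrt{\pi/8}\,I(v(w)). \tag{9}
$$

**Step 2: crossings are limited by the slope.** The function $F$ is Lipschitz. On $\mathcal C_w$, consider the first time after $s$ at which $F=w$. At that time $F'$ either fails to exist or is nonpositive. A Lipschitz function maps a measurable set $T$ to a set of measure at most $\int_T|F'|$. Hence, for $0\le u<u'$,

$$
\int_u^{u'}\mathbf 1_{\mathcal C_w}\,dw\ \le\ \int_0^{\pi/2}\mathbf 1\{u<F(s)\le u'\}\,(F'(s))_-\,ds. \tag{10}
$$

By the theorems of Rademacher and Fubini, almost surely $F'(s)=\nabla h(Z_s)\cdot\dot Z_s$ for almost every $s$. The velocity $\dot Z_s=-Z\sin s+Z'\cos s$ is standard Gaussian and independent of $Z_s$. Thus

$$
\mathbb E\big[(\nabla h(Z_s)\cdot\dot Z_s)_-\,\big|\,Z_s\big]=\frac{\|\nabla h(Z_s)\|}{\sqrt{2\pi}}.
$$

Multiply (10) by $\mathbf 1\{Y\le M\}$. On the right, bound this indicator by $\mathbf 1\{J(Z_s)\le M\}$, which is valid for almost every $s$. Taking expectations and using (9) gives

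$$
\int_u^{u'}\Big(\sqrt{\pi/8}\,I(v(w))-\delta\Big)dw\ \le\ \sqrt{\pi/8}\int_{\{u<h\le u'\}}(1+U)\,d\nu_d .
$$

Since $\sqrt{8/\pi}=4I(1/2)$, this reads

$$
\int_u^{u'}\big(I(v(w))-4\delta I(1/2)\big)\,dw\ \le\ \big(v(u')-\theta(u')\big)-\big(v(u)-\theta(u)\big). \tag{11}
$$

**Step 3: integration.** If $v(u)\ge1-\beta$ for some $u<\eta$, the theorem holds. Otherwise $\beta<\alpha\le v(0)<1-\beta$, so $\kappa=1-4\delta-\theta_*$ lies in $(0,1]$. On $[0,\eta)$, define

$$
x(u)=\frac{v(u)-\theta(u)-2\delta}{\kappa}.
$$

This function is nondecreasing and satisfies $0<\alpha-\beta\le x(u)<1$. The identity

$$
v(u)=\kappa\cdot x(u)+4\delta\cdot\tfrac12+\theta(u)\cdot1+(\theta_*-\theta(u))\cdot0
$$

expresses $v(u)$ as a convex combination. By concavity, $I(v(u))\ge\kappa I(x(u))+4\delta I(1/2)$. Inequality (11) therefore gives $x'\ge I(x)$ almost everywhere.

It follows that the nondecreasing function $\Phi^{-1}\circ x$ has derivative at least one almost everywhere. Hence

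$$
x(u)\ge\Phi\big(\Phi^{-1}(\alpha-\beta)+u\big).
$$

Finally, $v(u)\ge\kappa x(u)+2\delta\ge x(u)-\beta$. Let $u\uparrow\eta$ and sum over the classes. $\square$

*Proof of Corollary 5.2.* For class $i$, let $y_i=\inf\{y:\Pr[Y>y]\le\delta\}$. Then $\Pr[Y>y_i]\le\delta\le\Pr[Y\ge y_i]$, so

$$
\Pr[\hat L_i<y_i]\le(1-\delta)^N\le\zeta/K .
$$

With probability at least $1-\zeta$, we therefore have $\beta_{g_i}(\hat L_i,\hat L_i)\le2\delta$ for every $i$. The bound of Theorem 5.1 is nonincreasing in each $\beta_i$, and the corollary follows. $\square$
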